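# A Shorter Convergence Analysis of Subsampled Riemannian Cubic Regularization by a Reference Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration complexity of Inexact Sub-RN-CR, the subsampled cubic regularization algorithm of Deng and Mu for non-convex optimization on manifolds. Their two main theorems give the bounds $\mathcal O(\max(\epsilon_g^{-2},\epsilon_H^{-3}))$ and, for more accurate subproblem solutions, $\mathcal O(\max(\epsilon_g^{-3/2},\epsilon_H^{-3}))$. We prove each bound from one short lemma, under the original error tolerances. The argument measures the model error and the model decrease against one explicit length, so the lengths of the Cauchy step and the eigenstep are never estimated. One hypothesis of the second theorem turns out to be unnecessary. We also make explicit two conventions on which the original proof relies, and show that neither can be omitted.

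## 1 Introduction

Learning tasks such as principal component analysis and matrix completion minimize an average of many losses over a manifold. Curvature information helps an algorithm leave the saddle points of these problems, but exact derivatives are expensive when the data set is large. This motivates second-order methods that estimate derivatives from a subsample.

The global complexity of cubic regularization was established by Nesterov and Polyak [10]. Cartis, Gould and Toint [5] developed an adaptive version with approximate subproblem solutions, which was extended to manifolds in [2]. Fixed tolerances on the Hessian error were analysed in [12], and gradient errors were added in [13]. Kasai and Mishra [8] studied subsampling for Riemannian trust regions. Deng and Mu [6] combined these developments in Inexact Sub-RN-CR. Later, Li and Wang [9] proved the $\mathcal O(\max(\epsilon_g^{-2},\epsilon_H^{-3}))$ bound for a related algorithm, under an extra condition coupling the two error tolerances.

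The main difficulty is to show that a step is accepted once the regularization weight is large. The proofs in [6, 9] import estimates from [12] for the lengths of the Cauchy step and the eigenstep, and for the decrease each achieves relative to its length. They then split into cases according to whether the computed step is shorter or longer than these.

A different technique is familiar for steps that solve the stationarity equation of the model exactly or nearly. There, derivative errors are absorbed into the cubic term by Young's inequality; see [11] and [7, Theorem 2.4]. We borrow this idea and apply it to the acceptance test, where no stationarity is needed.

Our aim is a short and complete proof of Theorems 3 and 4 of [6] for the problem

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

The key observation is that the tolerances in [6] single out a length $t$ for each sufficiently large weight $\sigma$. The model decrease is at least $\sigma t^3/6$, while the model error is at most $(1-\tau)\sigma t^3/12$ *whatever the length of the step*, where $\tau$ is the acceptance threshold. The step is therefore accepted. The results are presented in Theorems 1 and 2 and proved in Appendices A and B.

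## 2 Notations and Preliminaries

Let $\mathcal M$ be a Riemannian manifold with a retraction $R$, and let each $f_i$ be twice differentiable. Inner products and norms are those of the relevant tangent space. The pullback at an iterate $x_k$ is $\hat f_k=f\circ R_{x_k}$. Parallel transport from $x_k$ to $R_{x_k}(\eta)$ is an isometry, denoted by $\mathcal P_\eta$. As in the proofs of [6], $f$ is bounded below, and we write $F=f(x_0)-\inf f$.

The subsampled gradient $G_k$ is a tangent vector at $x_k$, and the subsampled Hessian $H_k$ is a self-adjoint operator on $T_{x_k}\mathcal M$. The way they are sampled plays no role in the two theorems.

## 3 Studied Method

### 3.1 Inexact Sub-RN-CR Algorithm

We include a factor $\mu\in[\frac23,1]$ in the thresholds. The algorithm of [6] is the case $\mu=1$.

**Algorithm 1.** Choose $x_0\in\mathcal M$, $\sigma_0>0$, $\gamma>1$ and $\tau,\epsilon_\sigma,\epsilon_g,\epsilon_H\in(0,1)$. For $k=0,1,\dots$:

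1. Form $G_k$ and $H_k$. If $\|G_k\|\le\mu\epsilon_g$ and $\lambda_{\min}(H_k)\ge-\mu\epsilon_H$, return $x_k$.
2. If $\|G_k\|>\mu\epsilon_g$, call $k$ a *gradient iteration* and set $g_k=G_k$. Otherwise call it a *curvature iteration* and set $g_k=0$.
3. Compute an approximate minimizer $\eta_k$ of
$$m_k(\eta)=f(x_k)+\langle g_k,\eta\rangle+\tfrac12\langle\eta,H_k\eta\rangle+\tfrac{\sigma_k}{3}\|\eta\|^3,$$
and set $D_k=m_k(0)-m_k(\eta_k)$.
4. If $f(x_k)-\hat f_k(\eta_k)\ge\tau D_k$, call $k$ *successful* and set $x_{k+1}=R_{x_k}(\eta_k)$ and $\sigma_{k+1}=\max(\sigma_k/\gamma,\epsilon_\sigma)$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$.

At a curvature iteration, $\lambda_{\min}(H_k)<-\mu\epsilon_H$ and $m_k$ is an even function.

### 3.2 Optimality Examination

**Definition 1 (Approximate Optimality).** A point $x$ is $(a,b)$-optimal if $\|\operatorname{grad}f(x)\|\le a$ and $\lambda_{\min}(\operatorname{Hess}f(x))\ge-b$.

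The proof in [6] counts iterations until the stopping test holds, so it measures optimality by the estimates $G_k$ and $H_k$. For the true derivatives, the estimation errors must be added to the thresholds, as noted in [13]. We cover both readings at once. The choice $\mu=1$ gives the conclusion established in [6], and $\mu=\frac23$ gives $(\epsilon_g,\epsilon_H)$-optimality for the true derivatives under the same tolerances.

### 3.3 Properties of the Subproblem Solutions

The assumptions are numbered as in [6], and we keep only the parts that we use.

**Assumption 1 (Sufficient Descent).** At a gradient iteration, $m_k(\eta_k)\le\min_{\alpha\in\mathbb R}m_k(\alpha G_k)$. At a curvature iteration, for a fixed $\nu\in(0,1]$,
$$D_k\ge\frac{\nu^3|\lambda_{\min}(H_k)|^3}{6\sigma_k^2}.$$

Both requirements are contained in Assumption 1 of [6]. By direct substitution, the second is already met by the step $\nu|\lambda_{\min}(H_k)|u/\sigma_k$, for any unit vector $u$ with $\langle u,H_ku\rangle\le\nu\lambda_{\min}(H_k)$.

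**Orientation convention.** At a curvature iteration, $\eta_k$ and $-\eta_k$ solve the subproblem equally well. Throughout, the sign is chosen so that
$$\langle\operatorname{grad}f(x_k),\eta_k\rangle\le0\qquad\text{or}\qquad\hat f_k(\eta_k)\le\hat f_k(-\eta_k).\tag{1}$$
The first alternative is assumed in [6], within the proof of its Lemma 6. We also allow the second, which costs one extra function evaluation and needs no exact gradient; this way of choosing a sign appears in [4].

The next two assumptions are needed only for Theorem 2.

**Assumption 2 (Model Gradient Norm).** At a gradient iteration, $\|\nabla m_k(\eta_k)\|\le\kappa_\theta\min(1,\|\eta_k\|)\|G_k\|$, where $0<\kappa_\theta\le\frac16$.

**Assumption 3 (Approximate Global Minimizer).** At a gradient iteration,
$$-\langle G_k,\eta_k\rangle=\langle\eta_k,H_k\eta_k\rangle+\sigma_k\|\eta_k\|^3\ge0.$$

## 4 Convergence Analysis

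### 4.1 Preliminaries

**Assumption 4 (Second-order Retraction).** Each curve $t\mapsto R_x(t\eta)$ has zero acceleration at $t=0$.

Consequently $\nabla^2\hat f_k(0)=\operatorname{Hess}f(x_k)$ [1, Proposition 5.5.5], and we write the latter throughout.

**Assumption 5 (Restricted Lipschitz Hessian).** For some $L_H>0$, all $k$ and all $\eta\in T_{x_k}\mathcal M$,
$$\Big|\hat f_k(\eta)-f(x_k)-\langle\operatorname{grad}f(x_k),\eta\rangle-\tfrac12\langle\eta,\operatorname{Hess}f(x_k)\eta\rangle\Big|\le\tfrac{L_H}{6}\|\eta\|^3,\tag{2}$$
$$\big\|\mathcal P_\eta^{-1}\operatorname{grad}f(R_{x_k}(\eta))-\operatorname{grad}f(x_k)-\operatorname{Hess}f(x_k)\eta\big\|\le\tfrac{L_H}{2}\|\eta\|^2.\tag{3}$$

**Assumption 6 (Hessian Norm).** For some $K_H\ge0$ and all $k$, $\|H_k\|\le K_H$.

**Condition 1 (Approximation Errors).** For all $k$, $\|G_k-\operatorname{grad}f(x_k)\|\le\delta_g$ and $\|H_k-\operatorname{Hess}f(x_k)\|\le\delta_H$.

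### 4.2 Supporting Assumption

**Assumption 7 (Tolerances).** With $Q=\sqrt{K_H^2+4L_H\epsilon_g}-K_H$,
$$\delta_g\le\frac{(1-\tau)Q^2}{48L_H},\qquad\delta_H\le(1-\tau)\min\Big(\frac Q{12},\frac{\nu\epsilon_H}{3}\Big).$$

Put $\theta=1-\tau$ and $r=Q/(2L_H)$. Then $r$ is the positive root of
$$K_Hr+L_Hr^2=\epsilon_g,\tag{4}$$
and Assumption 7 says exactly that
$$\delta_g\le\frac{\theta L_Hr^2}{12},\qquad\delta_H\le\frac{\theta L_Hr}{6},\qquad\delta_H\le\frac{\theta\nu\epsilon_H}{3}.\tag{5}$$
In particular, $\delta_g\le\epsilon_g/12$ and $\delta_H\le\epsilon_H/3$.

### 4.3 Main Results

Define
$$\sigma_a=\min(\sigma_0,\epsilon_\sigma),\qquad\sigma_b=\max(1,\sigma_0,\gamma L_H),\qquad B=K_H+\sigma_b,\qquad\Delta_H=\frac{4\nu^3\epsilon_H^3}{81\sigma_b^2}.$$

**Theorem 1 (Convergence Complexity; Theorem 3 of [6]).** *Let Assumptions 1 and 4–7 and Condition 1 hold, with curvature steps oriented as in Eq. (1). Then Algorithm 1 stops at an iteration*
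$$T\le\frac{2F}{\tau\Delta_1}+\log_\gamma\frac{\sigma_b}{\sigma_0}=\mathcal O\big(\max(\epsilon_g^{-2},\epsilon_H^{-3})\big),\qquad\Delta_1=\min\Big(\frac{\epsilon_g^2}{6B},\Delta_H\Big).$$
*The returned point is $(\mu\epsilon_g+\delta_g,\ \mu\epsilon_H+\delta_H)$-optimal. For $\mu=\frac23$ it is $(\epsilon_g,\epsilon_H)$-optimal.*

Appendix A contains the proof. With a more accurate subproblem solution, the exponent of $\epsilon_g$ improves.

**Theorem 2 (Optimal Convergence Complexity; Theorem 4 of [6]).** *If Assumptions 2 and 3 also hold, then*
$$T\le\frac{4F}{\tau\Delta_2}+2+\log_\gamma\frac{\sigma_b}{\sigma_0}=\mathcal O\big(\max(\epsilon_g^{-3/2},\epsilon_H^{-3})\big),\qquad\Delta_2=\min\Big(\frac{\sigma_a}{6}\Big(\frac{\epsilon_g}{5B}\Big)^{3/2},\Delta_H\Big).$$

Appendix B contains the proof. The further hypothesis $\delta_g\le\delta_H\le\kappa_\theta\epsilon_g$ imposed in [6] is not needed.

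## 5 Examples and Result Analysis

### 5.1 Examination of the Two Conventions

The statements printed in [6] mention neither the orientation of curvature steps nor the estimation error in the output. The following examples show that any correct version must account for both. Take $\mathcal M=\mathbb R$, $R_x(\eta)=x+\eta$, $L_H=K_H=\nu=1$, and any $\delta_g,\delta_H>0$ allowed by Assumption 7. Let $n=2$, and let the sample always consist of $f_1$.

*Orientation.* Let $a=\min(\delta_g,\delta_H)$ and $f_{1,2}(x)=\cos(x\mp a)$, so that $f(x)=\cos a\cos x$. Start from $x_0=a$ and $\sigma_0=1/a$. At this point $G_k=0$ and $H_k=-1$, with errors at most $a$. The step $\eta_k=-1/\sigma_k$ minimizes the model globally, but it leads into $[0,a)$, where $f$ is larger. A solver that always picks this sign is rejected forever.

*Output accuracy.* Let $f_{1,2}(x)=\frac12x^2\mp\delta_gx$ and $x_0=\epsilon_g+\delta_g$. Then $G_0=\epsilon_g$ and $H_0=1$. With $\mu=1$ the algorithm returns $x_0$, although $f'(x_0)=\epsilon_g+\delta_g$.

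### 5.2 Comparison with Existing Proofs

For the first bound, [6] uses seven supporting lemmas and two lemmas from [12]. The proof in [9] uses the same imported estimates and the same comparisons of step lengths. Here the step length is eliminated by two cubic inequalities, and no estimate is imported.

For the second bound, [6] also invokes a Lipschitz estimate for the gradient, separates steps longer and shorter than one, and sums over two classes of iterations. Appendix B needs none of these. It bounds $\|G_k\|$ by the step directly, as in [3, Eq. (3.11)], and then counts successful iterations in pairs.

The count of unsuccessful iterations and the inequality $D_k\ge\sigma_k\|\eta_k\|^3/6$ come from [5], and Eq. (6) below is a form of the classical Cauchy estimate. Each is proved where it is used.

## 6 Conclusion

Once the tolerances of Inexact Sub-RN-CR are written in terms of the root $r$ of Eq. (4), acceptance of a step reduces to a scalar cubic inequality. Both complexity bounds then follow by counting. The same proof removes one hypothesis and leaves enough room to certify optimality for the true derivatives.

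## References

1. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008)
2. Agarwal, N., Boumal, N., Bullins, B., Cartis, C.: Adaptive regularization with cubics on manifolds. Math. Program. 188, 85–134 (2021)
3. Bellavia, S., Gurioli, G., Morini, B.: Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization. arXiv:1808.06239
4. Berahas, A.S., Bollapragada, R., Dong, W.: Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. Math. Program. 127, 245–295 and 130, 295–319 (2011)
6. Deng, Y., Mu, T.: Faster Riemannian Newton-type optimization by subsampling and cubic regularization. Machine Learning (2023). arXiv:2302.11076
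7. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412
8. Kasai, H., Mishra, B.: Inexact trust-region algorithms on Riemannian manifolds. Advances in Neural Information Processing Systems 31 (2018)
9. Li, Z.Y., Wang, X.M.: Inexact adaptive cubic regularization algorithms on Riemannian manifolds and application. arXiv:2405.02588
10. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177–205 (2006)
11. Wang, Z., Zhou, Y., Liang, Y., Lan, G.: A note on inexact condition for cubic regularized Newton's method. arXiv:1808.07384
12. Xu, P., Roosta, F., Mahoney, M.W.: Newton-type methods for non-convex optimization under inexact Hessian information. Math. Program. 184, 35–70 (2020)
13. Yao, Z., Xu, P., Roosta, F., Mahoney, M.W.: Inexact nonconvex Newton-type methods. INFORMS J. Optim. 3, 154–182 (2021). arXiv:1802.06925

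## A Appendix: Theorem 1

In both appendices we write $L=L_H$, $K=K_H$, $\sigma=\sigma_k$ and $s=\|\eta_k\|$.

### A.1 Supporting Lemma for Theorem 1

At a gradient iteration, comparing $\eta_k$ with $-tG_k/\|G_k\|$ in Assumption 1 gives
$$D_k\ge\tfrac23\epsilon_gt-\tfrac12Kt^2-\tfrac13\sigma t^3\ge\tfrac16\epsilon_gt\qquad\text{whenever } t>0\text{ and }Kt+\sigma t^2\le\epsilon_g.\tag{6}$$

**Lemma 1 (Acceptance).** *Under the hypotheses of Theorem 1, every iteration that computes a step with $\sigma_k\ge L_H$ is successful.*

*Proof.* Let $E=\hat f_k(\eta_k)-m_k(\eta_k)$. Since $f(x_k)-\hat f_k(\eta_k)=D_k-E$, success means $E\le\theta D_k$. It therefore suffices to find $t>0$ with
$$D_k\ge\frac{\sigma t^3}{6}\qquad\text{and}\qquad E\le\frac{\theta\sigma t^3}{12}.$$
By Eq. (2), Condition 1 and $\frac L6-\frac\sigma3\le-\frac{\theta\sigma}6$,
$$E\le\langle\operatorname{grad}f(x_k)-g_k,\eta_k\rangle+\frac{\delta_H}{2}s^2-\frac{\theta\sigma}{6}s^3.\tag{7}$$

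*Gradient iteration.* Take $t=r\sqrt{L/\sigma}$, so that $t\le r$, $\sigma t^2=Lr^2$ and $\sigma t\ge Lr$. By Eq. (4), $Kt+\sigma t^2\le\epsilon_g$, so Eq. (6) gives $D_k\ge\epsilon_gt/6\ge\sigma t^3/6$. The inner product in Eq. (7) is at most $\delta_gs$. By Eq. (5), $\delta_g\le\theta\sigma t^2/12$ and $\delta_H\le\theta\sigma t/6$. Hence
$$E\le\frac{\theta\sigma}{12}\,(t^2s+ts^2-2s^3)\le\frac{\theta\sigma t^3}{12},$$
because $t^3+s^3-t^2s-ts^2=(t-s)^2(t+s)\ge0$.

*Curvature iteration.* Take $t=2\nu\epsilon_H/(3\sigma)$. Assumption 1 gives $D_k\ge\sigma t^3/6$, and Eq. (5) gives $\delta_H\le\theta\sigma t/2$. We may drop the inner product in Eq. (7). Indeed, if it is positive, then $E\le\hat f_k(-\eta_k)-m_k(-\eta_k)$ by Eq. (1), and we apply the same estimate to $-\eta_k$. Hence
$$E\le\frac{\theta\sigma}{12}\,(3ts^2-2s^3)\le\frac{\theta\sigma t^3}{12},$$
because $t^3+2s^3-3ts^2=(t-s)^2(t+2s)\ge0$. ∎

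### A.2 Main Proof of Theorem 1

By Lemma 1, an unsuccessful iteration has $\sigma_{k+1}<\gamma L$. A successful one has $\sigma_{k+1}\le\max(\sigma_k,1)$. Thus $\sigma_k\le\sigma_b$ for all $k$.

Suppose that iterations $0,\dots,N-1$ all compute a step, and that $S$ of them are successful. Each failure multiplies the weight by $\gamma$, and each success divides it by at most $\gamma$. Therefore $\sigma_0\gamma^{N-2S}\le\sigma_N\le\sigma_b$, that is,
$$N\le2S+\log_\gamma(\sigma_b/\sigma_0).\tag{8}$$

At a gradient iteration, $t=\epsilon_g/B\le1$ satisfies $Kt+\sigma t^2\le Bt=\epsilon_g$, so Eq. (6) gives $D_k\ge\epsilon_g^2/(6B)$. At a curvature iteration, Assumption 1 gives $D_k\ge\Delta_H$. Each success thus lowers $f$ by at least $\tau\Delta_1$, and failures leave $f$ unchanged. Hence $S\le F/(\tau\Delta_1)$, and Eq. (8) shows that the algorithm stops within the stated bound.

At the returned point, the stopping test and Condition 1 give
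$$\|\operatorname{grad}f(x_T)\|\le\mu\epsilon_g+\delta_g,\qquad\lambda_{\min}(\operatorname{Hess}f(x_T))\ge-\mu\epsilon_H-\delta_H.$$
The claim for $\mu=\frac23$ follows from $\delta_g\le\epsilon_g/12$ and $\delta_H\le\epsilon_H/3$. ∎

## B Appendix: Theorem 2

### B.1 Supporting Lemma for Theorem 2

**Lemma 2 (Gradient after a Step).** *Under the hypotheses of Theorem 2, every successful gradient iteration satisfies*
$$\|\operatorname{grad}f(x_{k+1})\|\le\frac{\epsilon_g}{6}+2B\|\eta_k\|^2.$$

*Proof.* Let $v=\nabla m_k(\eta_k)=G_k+H_k\eta_k+\sigma s\,\eta_k$. Assumption 2 gives $\|v\|\le\|G_k\|/6$, so $\|G_k\|\le\frac65(Ks+\sigma s^2)$ by the triangle inequality. Using Assumption 2 again,
$$\|v\|\le\tfrac15\min(1,s)(Ks+\sigma s^2)\le\tfrac15Bs^2.$$
By Eqs. (4) and (5) and $2rs\le r^2+s^2$,
$$\delta_g+\delta_Hs\le\tfrac L{12}(r^2+2rs)\le\tfrac16\epsilon_g+\tfrac L{12}s^2.$$
Since $\mathcal P_{\eta_k}$ is an isometry, Eq. (3) and Condition 1 now yield
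$$\|\operatorname{grad}f(x_{k+1})\|\le\|G_k+H_k\eta_k\|+\delta_g+\delta_Hs+\tfrac L2s^2\le\tfrac16\epsilon_g+\big(\tfrac15B+\sigma+\tfrac7{12}L\big)s^2.$$
The bracket is at most $2B$, because $\sigma\le B$ and $L\le B$. ∎

### B.2 Main Proof of Theorem 2

Let $k<j$ be successful iterations with no success between them, so that $x_j=x_{k+1}$. We claim that $\max(D_k,D_j)\ge\Delta_2$.

If either is a curvature iteration, its model decrease is at least $\Delta_H\ge\Delta_2$. Otherwise both are gradient iterations, and
$$\|\operatorname{grad}f(x_{k+1})\|\ge\|G_j\|-\delta_g\ge\tfrac23\epsilon_g-\tfrac1{12}\epsilon_g=\tfrac7{12}\epsilon_g.$$
Lemma 2 then gives $s^2\ge5\epsilon_g/(24B)\ge\epsilon_g/(5B)$. The update rule keeps $\sigma\ge\sigma_a$, so Assumption 3 gives
$$D_k=-\tfrac12\langle G_k,\eta_k\rangle+\tfrac16\sigma s^3\ge\tfrac16\sigma_as^3\ge\Delta_2.$$
This proves the claim.

Group the $S$ successful iterations, in order, into $\lfloor S/2\rfloor$ disjoint pairs. Each pair lowers $f$ by at least $\tau\Delta_2$, and $f$ never increases. Hence $S\le2F/(\tau\Delta_2)+1$, and Eq. (8) gives the stated bound. ∎
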